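# GridPack: A Near-Optimal Trade-off between Modulus and Synchronization in Encrypted Cross-Device Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pack lowers the cost of homomorphic encryption in federated learning by using a small modulus in most rounds and a precise round once every $K$ rounds. Its convergence theorem charges $O(K^2/T)$ for this after $T$ rounds, assumes bounded gradients, and does not involve the modulus. We study how $K$ and the modulus interact when a compact download has $Q$ values per coordinate and each precise round reaches all clients.

We present GridPack, a variant that uses one permanently online key holder. For smooth non-convex losses with bounded noise and heterogeneity, $Q\ge500$, and at least logarithmic dimension, its only term involving $K$ is $O(\min\{1,K/T\}/Q)$. Its heterogeneity term decays as $T^{-2/3}$ instead of $T^{-1/2}$. It tolerates arbitrary bounded decryption errors and needs no gradient bound.

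We also prove that no protocol can improve the term in $K$ by more than a factor $O(\log^{10}Q)$, even with unlimited local computation, no encryption, and precise messages of unlimited length. This lower bound is for uniform sampling from a large population, high dimension, and heterogeneity $\sigma_g^2\ge L\Delta$, where $L$ is the smoothness constant and $\Delta$ is the initial gap.

**CCS CONCEPTS:** Security and privacy → Privacy-preserving protocols; Theory of computation → Communication complexity.

**KEYWORDS:** Federated Learning, Homomorphic Encryption, Downlink Compression, Lower Bounds

## 1 INTRODUCTION

Homomorphic encryption lets a server aggregate model updates without reading them, at the price of much longer messages. Zuo, Su, Li and Zhang [1] reduce this price in Pack by shrinking the modulus of the CKKS scheme [2], returning to a large modulus every $K$ rounds. With $M$ clients per round and $E$ local steps, their Theorem 1 bounds the expected squared gradient norm by

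$$O\Big(\frac{\Delta}{\sqrt{MET}}+\frac{L^2K^2G^2M}{T}+\frac{\sqrt E\,L(\sigma_l^2+\sigma_g^2)}{\sqrt{MT}}\Big).\tag{1}$$

Here $G$ bounds the gradients, $\sigma_l$ the local noise, and $\sigma_g$ the heterogeneity.

However, the modulus does not appear in (1). The proof treats every client's weights as an SGD run started from the model of the last precise round. It therefore does not say what compact rounds contribute, or how often a given modulus needs a precise round.

The difficulty lies in the download: a newly sampled client must learn where the model is. In plaintext, DoCoFL [3] sends a compressed correction to an older model and obtains a term of order $K/(QT)$, but it keeps the $T^{-1/2}$ heterogeneity term of FedAvg [4]. Variance reduction improves that term [5], but needs two points per client. Splitting the download between them would turn $Q$ into $\sqrt Q$. We know of no earlier lower bound on the trade-off between $K$ and $Q$.

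In this paper, we propose GridPack, which describes both points for nearly the price of one. Our contributions are as follows.

- **A stronger convergence theorem.** Under the assumptions of [1] without bounded gradients, Theorem 1 replaces the $K^2$ term by $(L\Delta/Q)\min\{1,K/T\}$ and attains the variance-reduced heterogeneity term. It needs $Q\ge500$, dimension $d\ge\log_2(2MT)$, and an online key holder.
- **A nearly matching lower bound.** Theorem 2 shows that every protocol has error at least this term in $K$, up to a factor $O(\log^{10}Q)$, when the population and dimension are large and $\sigma_g^2\ge L\Delta$. It places no restriction on how messages are encoded.

## 2 PRELIMINARIES

There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$ and average $f$. Training starts at $w_0=0$, and $f(0)-\inf f\le\Delta$.

In each of $T$ rounds, a cohort of $M$ clients is drawn uniformly, independently of the past. Each selected client receives a *compact download* with at most $Q^d$ possible plaintext values, and returns an upload. Rounds $K,2K,\dots$ are *precise*: they begin with a broadcast of any length that reaches every client. This is the common starting point used in the proof of (1). We allow $K=\infty$.

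We use only the additive property of CKKS, with integer vectors encoded as polynomial coefficients. A sum of $M'$ ciphertexts decrypts, modulo the ciphertext modulus, to the sum of the plaintexts plus an error of at most $M'\beta$ in each entry. Here $\beta$ is an integer, and the error is otherwise arbitrary.

As in Pack, the clients hold the key and the server does not. GridPack also keeps one key holder online throughout, called the *coordinator*. It uses no data of its own. The server only adds and forwards ciphertexts.

Throughout, $C$ and $c$ denote positive absolute constants. We use Kashin's representation [6]: for every $d$ there is a $d\times2d$ matrix $\mathbf D$ with orthonormal rows such that each $x\in\mathbb R^d$ equals $\mathbf D\tilde x$ for some $\tilde x$ with $\|\tilde x\|_\infty\le C\|x\|/\sqrt d$.

## 3 GRIDPACK: DESIGN AND ALGORITHMS

Let $\epsilon$ be the target gradient norm. The coordinator takes normalized steps of length $\delta=\epsilon/L$. After every $H=\lfloor Q/500\rfloor$ steps, it publishes its position in a precise round. We call the published point the *anchor*.

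### 3.1 Compact Downloads

Let $[w]_l$ be a nearest point to $w$ in the grid $2^l\delta d^{-1/2}\mathbb Z^d$, so that $\|[w]_l-w\|\le2^{l-1}\delta$. The coordinator keeps points $p_0,\dots,p_J$ and resets $p_l=[w_t]_l$ every $2^l$ steps. It separately estimates each term of

$$\nabla f(p_0)=\nabla f(p_J)+\sum_{l<J}\big(\nabla f(p_l)-\nabla f(p_{l+1})\big).$$

This nested estimator is due to Zhou, Xu and Gu [7]. The identity holds for any intermediate points, which is why we may put them on coarser and coarser grids.

A query gives the index of $p_l$ among the grid points near the anchor. It then gives the index of $p_{l+1}$ among the grid points near $p_l$. The second index costs only $O(d)$ bits.

### 3.2 Compact Uploads

A cohort holding vectors $Y_i$ aggregates them in two short exchanges. The parameter $\Phi\ge1$ sets the precision.

1. Client $i$ encrypts the binary digits of $\nu_i=1+\lfloor\|Y_i\|^2/\epsilon^2\rfloor$. From their sums, the coordinator finds the least integer $\kappa\ge0$ with $4^\kappa M\ge\sum_i\nu_i$, and returns it encrypted. Put $\rho=2^\kappa\epsilon$.
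2. Client $i$ rounds each entry of $\Phi\sqrt d\,\tilde Y_i/\rho$ to an adjacent integer, independently and without bias. It encrypts the resulting vector $m_i$. The coordinator decodes
$$\hat Y=\frac{\rho}{\Phi M\sqrt d}\,\mathbf D\sum_im_i.$$

A client with $\nu_i>(2MT)^3$ sets an encrypted overflow flag instead. The run then continues with dummy messages and outputs $w_0$.

### 3.3 Error Correction

All plaintexts are integers. Uploads are multiplied by $2M\beta+1$ before encryption, and downloads by $2\beta+1$. Rounding after decryption then removes the error exactly.

Appendix A shows that the uploaded sums are $O(M\Phi)$. Ciphertext moduli $O(\beta M^2\Phi)$ for uploads and $O(\beta Q)$ for downloads therefore suffice, and no weight filtering is needed.

## 4 THEORETICAL ANALYSIS

Algorithm 1 collects these mechanisms. Its parameters are fixed in Appendix A. Its schedule does not depend on the data, so clients know the level $l$ of each round.

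**Algorithm 1: GridPack**

*Coordinator.* Start with anchor $0$. For $t=0,\dots,n-1$:

1. If $t>0$ and $H\mid t$, wait for the next precise round and publish the anchor $[w_t]_0$.
2. For each $l=J,\dots,0$ with $2^l\mid t$, set $p_l=[w_t]_l$. Run $\lceil b_l/M\rceil$ rounds of level $l$, and let $u_l$ be the average of their decoded vectors.
3. Set $g_t=\sum_lu_l$ and $w_{t+1}=w_t-\delta g_t/\|g_t\|$, with $0/0=0$.

Output $\hat w=w_t$, where $t$ is uniform among the $\lceil n/2\rceil$ steps with the smallest $\|g_t\|$.

*Selected client $i$, level $l$.* Let $\hat g_i(p)$ average $E$ fresh stochastic gradients at $p$. Contribute $Y_i=\hat g_i(p_l)-\hat g_i(p_{l+1})$ if $l<J$, and $Y_i=\hat g_i(p_J)$ if $l=J$.

### 4.1 Convergence

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Local noise).** Stochastic gradients of $f_i$ are unbiased and have variance at most $\sigma_l^2$.

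**Assumption 3 (Heterogeneity).** $\|\nabla f_i(w)-\nabla f(w)\|\le\sigma_g$ for all $i$ and $w$.

**Theorem 1.** Let Assumptions 1–3 hold, with $Q\ge500$ and $d\ge\log_2(2MT)$. For every $K$, GridPack finishes within $T$ rounds and satisfies $\mathbb E\|\nabla f(\hat w)\|^2\le C\mathcal R$, where

$$\mathcal R=\frac{L\Delta}{Q}\min\Big\{1,\frac KT\Big\}+\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma_l^2}{MET}}+\Big(\frac{L\Delta\sigma_g}{MT}\Big)^{2/3}+\frac{\sigma_g^2}{MT}.\tag{2}$$

The query and $\kappa$ together take at most $Q^d$ values. Each upload has $O(d\log(2M\Phi))$ plaintext bits, where $\Phi^2\le1+L\Delta/\max\{\sigma_g^2,\mathcal R\}$.

The proof is deferred to Appendix A. For fixed $\sigma_g>0$, the upload size is bounded independently of $T$ and $K$. Each new anchor also fits in one compact message when described relative to the previous anchor.

### 4.2 Optimality

For the lower bound, we give the protocol more power. Each client knows its whole function and has unlimited memory and computation. The server reads every upload, may send different downloads to different clients, and computes the output. An upload has $U$ bits. During a round, the server may also send a follow-up, such as $\kappa$, with at most $U$ possible values. All parties may share randomness.

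**Theorem 2.** Let $Q\ge2$ and

$$d\ge C(1+T/K)\log_2Q\,\log_2(2MTU).$$

Let $N\ge N_0$, where $N_0$ is polynomial in $d,Q,M,T$. For every such protocol there are losses satisfying Assumptions 1–3, with exact gradients and initial gap at most $\Delta$, on which

$$\mathbb E\|\nabla f(\hat w)\|^2\ge\frac{c\min\{L\Delta,\sigma_g^2\}}{Q\log_2^{10}Q}\min\Big\{1,\frac KT\Big\}.\tag{3}$$

These losses also satisfy the gradient bound of [1] with $G=\sigma_g$.

The proof is deferred to Appendix B. Suppose that $\sigma_g^2\ge L\Delta$, that $500\le Q\le\min\{K,T\}$, and that $M$ is large enough for the first term of (2) to dominate. Under the conditions of Theorem 2, the two theorems then determine the minimax error up to $O(\log^{10}Q)$.

The hard instance has one stage for each interval between precise rounds. Each stage leads to a hidden target, which holds a pointer that opens the next stage. The server can learn the target, but there are too many possible targets to name in a compact download. Each client sees decoy pointers at all the other candidates. The true pointer therefore stays hidden until the next broadcast.

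### 4.3 Security

We keep the honest-but-curious model of [1], in which the server does not collude with a key holder. The server sees only ciphertexts, whose number, lengths and timing are fixed in advance. Confidentiality against it follows from chosen-plaintext security of the encryption scheme. The coordinator sees cohort sums, including the digit sums used to choose $\kappa$.

### 4.4 Generality

Theorem 1 concerns a modified protocol, and we do not claim it for Pack as originally specified. It holds for every $N\ge M$.

Theorem 2 uses a large population, because a client that is selected often could assemble a long message from several downloads. Its instances are worst-case functions with exponentially long descriptions.

## 5 PERFORMANCE EVALUATION

Our evaluation is analytical, and we report no experiments. The table omits constants. For DoCoFL, we use a correction compressor with relative error of order $1/Q$.

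| Result | Term in $K$ | Leading heterogeneity term | Setting |
|---|---|---|---|
| Pack [1] | $L^2K^2G^2M/T$ | $\sqrt E L\sigma_g^2/\sqrt{MT}$ | Bounded gradients |
| DoCoFL [3] | $L\Delta K/(QT)$ | $\sqrt{L\Delta\sigma_g^2/(MT)}$ | Plaintext |
| Patel et al. [5] | None | $(L\Delta\sigma_g/(MT))^{2/3}$ | Exact downloads, smooth samples |
| Theorem 1 | $L\Delta\min\{1,K/T\}/Q$ | $(L\Delta\sigma_g/(MT))^{2/3}$ | Encrypted, online coordinator |

With the problem constants, $M$ and $E$ fixed, (1) keeps the rate $O(T^{-1/2})$ for $K=O(T^{1/4})$. Theorem 1 keeps it for $K=O(Q\sqrt T)$. With exact local gradients, it gives $O(T^{-2/3})$ for $K=O(QT^{1/3})$.

## 6 RELATED WORK

The closest algorithm is DoCoFL, by Dorfman *et al.* [3]. Anchors with compressed corrections, and the resulting $K/(QT)$ term, are theirs. Control-variate methods [8, 9] avoid Assumption 3, but use exact downloads and have terms that grow with $N$.

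GridPack also uses nested variance reduction [7], normalized steps as in SPIDER [10], and integer aggregation with a shared scale [11, 12]. Its new ingredient is the placement of the reference points on nested grids, which preserves the full factor $1/Q$.

Gruntkowska *et al.* [13] and Tyurin [14] prove downlink lower bounds for zero-respecting methods with random sparsification. Korhonen and Alistarh [15] bound the total bits of unrestricted protocols. Those results concern the volume of communication. Theorem 2 concerns how much one client can receive, and holds for every cohort size that satisfies its conditions.

Our construction draws on the chain functions of Carmon *et al.* [16] and the hidden cones of Kornowski and Shamir [17]. Hiding a direction in the average of noisy components also appears in Peng *et al.* [18]. The information argument follows the pattern of Shamir's hide-and-seek bound [19] and of round elimination in asymmetric communication [20].

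## 7 CONCLUDING REMARKS

For large, heterogeneous populations in high dimension, compact downloads cost $(L\Delta/Q)\min\{1,K/T\}$ in squared gradient norm, up to a polylogarithmic factor in $Q$. Each extra bit per coordinate thus roughly doubles the affordable interval between precise rounds. It remains open to remove the logarithmic gap, to settle the case $\sigma_g^2\ll L\Delta$, and to dispense with the coordinator.

## REFERENCES

[1] Z. Zuo, N. Su, B. Li, T. Zhang. Pack: Towards Communication-Efficient Homomorphic Encryption in Federated Learning. SoCC, 2024.

[2] J. H. Cheon, A. Kim, M. Kim, Y. Song. Homomorphic Encryption for Arithmetic of Approximate Numbers. ASIACRYPT, 2017.

[3] R. Dorfman, S. Vargaftik, Y. Ben-Itzhak, K. Y. Levy. DoCoFL: Downlink Compression for Cross-Device Federated Learning. ICML, 2023.

[4] B. McMahan et al. Communication-Efficient Learning of Deep Networks from Decentralized Data. AISTATS, 2017.

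[5] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards Optimal Communication Complexity in Distributed Non-Convex Optimization. NeurIPS, 2022.

[6] Y. Lyubarskii, R. Vershynin. Uncertainty Principles and Vector Quantization. IEEE Trans. Inf. Theory, 2010.

[7] D. Zhou, P. Xu, Q. Gu. Stochastic Nested Variance Reduction for Nonconvex Optimization. NeurIPS, 2018.

[8] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum Benefits Non-IID Federated Learning Simply and Provably. ICLR, 2024.

[9] X. Huang, P. Li, X. Li. Stochastic Controlled Averaging for Federated Learning with Communication Compression. arXiv:2308.08165.

[10] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-Optimal Non-Convex Optimization via Stochastic Path Integrated Differential Estimator. NeurIPS, 2018.

[11] K. Mishchenko, B. Wang, D. Kovalev, P. Richtárik. IntSGD: Adaptive Floatless Compression of Stochastic Gradients. arXiv:2102.08374.

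[12] S. Vineeth. Unbiased Single-scale and Multi-scale Quantizers for Distributed Optimization. arXiv:2109.12497.

[13] K. Gruntkowska, A. Tyurin, P. Richtárik. Improving the Worst-Case Bidirectional Communication Complexity for Nonconvex Distributed Optimization under Function Similarity. arXiv:2402.06412.

[14] A. Tyurin. Proving the Limited Scalability of Centralized Distributed Optimization via a New Lower Bound Construction. arXiv:2506.23836.

[15] J. H. Korhonen, D. Alistarh. Towards Tight Communication Lower Bounds for Distributed Optimisation. NeurIPS, 2021.

[16] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower Bounds for Finding Stationary Points I. Math. Program., 2020.

[17] G. Kornowski, O. Shamir. Oracle Complexity in Nonsmooth Nonconvex Optimization. NeurIPS, 2021.

[18] Y. Peng, Z. Tang, W. Jia. Dense Weak Hiding: Closing Complexity Gaps in Nonconvex and PL Finite-Sum Optimization under Individual Smoothness. arXiv:2609.00045.

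[19] O. Shamir. Fundamental Limits of Online and Distributed Algorithms for Statistical Learning and Estimation. NeurIPS, 2014.

[20] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On Data Structures and Asymmetric Communication Complexity. J. Comput. Syst. Sci., 1998.

## APPENDIX

## A Convergence Proof

**Notations.** The symbol $\lesssim$ hides absolute constants. We choose a large constant $A$ first and a large constant $C_0$ afterwards, and set $\epsilon^2=C_0\mathcal R$.

Smoothness gives $\|\nabla f(w)\|^2\le2L(f(w)-\inf f)$. If $\epsilon^2>L\Delta$, we may therefore output $w_0$. Otherwise, put

$$n=\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil,\quad h=\max\Big\{1,\frac{\sigma_g}\epsilon\Big\},\quad s=\frac{\sigma_l^2}{E\epsilon^2},\quad \Phi^2=1+\frac{L\Delta}{h^2\epsilon^2},$$

$$J=\lceil\log_2\min\{h,n\}\rceil,\qquad b_l=A\big(2^{(J+3l)/2}+s2^{l/2}+h^2\mathbf 1_{l=J}\big).$$

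Note that $n\le2L\Delta/\epsilon^2$ and $2^J\le2\min\{h,n\}$. Until the last paragraph, we ignore the cap on $\nu_i$.

**One aggregation.** Let $\bar Y=\frac1M\sum_iY_i$ and $V=\frac1M\sum_i\|Y_i\|^2$. The choice of $\kappa$ gives $V\le\rho^2\le4(\epsilon^2+V)$. By Cauchy–Schwarz, every entry of $\sum_im_i$ has magnitude at most

$$\sum_i\big(C\Phi\|Y_i\|/\rho+1\big)\le(C\Phi+1)M.$$

Each of the $2dM$ roundings has variance at most $1/4$, and $\mathbf D$ has operator norm one. Given the $Y_i$, the vector $\hat Y$ is thus unbiased for $\bar Y$, with

$$\mathbb E\|\hat Y-\bar Y\|^2\le\frac{\rho^2}{2\Phi^2M}\le\frac{2(\epsilon^2+V)}{\Phi^2M}.\tag{4}$$

**The gradient estimate.** Let $e_t=g_t-\nabla f([w_t]_0)$. Then $\|g_t-\nabla f(w_t)\|\le\|e_t\|+\epsilon/2$, and smoothness gives

$$f(w_{t+1})\le f(w_t)-\delta\big(\|g_t\|-\|e_t\|-\epsilon\big).\tag{5}$$

We prove $\mathbb E\|e_t\|^2\le\epsilon^2$ by induction. Suppose it holds before step $t$. For $\tau\le t$, (5) gives $\mathbb Ef(w_\tau)-\inf f\le\Delta+2n\delta\epsilon\le5\Delta$. Hence $\mathbb E\|\nabla f(w_\tau)\|^2\le10L\Delta$.

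When a level $l<J$ is refreshed, level $l+1$ was refreshed at most $2^l$ steps earlier. Adding the two rounding errors gives

$$\|p_l-p_{l+1}\|\le\tfrac52\,2^l\delta.\tag{6}$$

Thus $\mathbb E\|Y_i\|^2\lesssim(4^l+s)\epsilon^2$. By (4) and uniform sampling, one round estimates $\nabla f(p_l)-\nabla f(p_{l+1})$ without bias and with mean squared error $\lesssim(4^l+s)\epsilon^2/M$.

At level $J$, sampling and local noise contribute at most $(h^2+s)\epsilon^2/M$. Also $\mathbb EV\lesssim L\Delta+(h^2+s)\epsilon^2$. Since $L\Delta/\Phi^2\le h^2\epsilon^2$, (4) shows that the total mean squared error of one round is $\lesssim(h^2+s)\epsilon^2/M$.

Errors from different rounds are martingale differences, so their variances add:

$$\mathbb E\|e_t\|^2\lesssim\epsilon^2\sum_{l=0}^J\frac{4^l+s+h^2\mathbf 1_{l=J}}{b_l}\le\frac{\epsilon^2}{A}\Big(1+\sum_{l=0}^J\big(2^{(l-J)/2}+2^{-l/2}\big)\Big).$$

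The last sum is bounded by an absolute constant. A large $A$ closes the induction.

**The output.** Let $\mathcal E=\frac1n\sum_t\|e_t\|^2$. Summing (5) gives $\frac1n\sum_t\|g_t\|\le2\epsilon+\sqrt{\mathcal E}$. Each step eligible for output has $\|g_t\|$ at most twice this average. The mean of $\|e_t\|^2$ over eligible steps is at most $2\mathcal E$. Therefore

$$\mathbb E\|\nabla f(\hat w)\|^2\le3\,\mathbb E\big[(4\epsilon+2\sqrt{\mathcal E})^2+2\mathcal E+\epsilon^2/4\big]\lesssim\epsilon^2.$$

**The number of rounds.** Level $l$ is refreshed $\lceil n/2^l\rceil\le3n/2^l$ times. Moreover, $\lceil n/2^J\rceil h^2\le h^2+nh$. The number of working rounds is thus

$$\sum_l\Big\lceil\frac n{2^l}\Big\rceil\Big\lceil\frac{b_l}M\Big\rceil\lesssim n+\frac{n(h+s)+h^2}{M}\lesssim\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma_g}{M\epsilon^3}+\frac{L\Delta\sigma_l^2}{ME\epsilon^4}+\frac{\sigma_g^2}{M\epsilon^2}.$$

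By (2), this is at most $T/2$ for large $C_0$.

Equation (2) also gives $n\le(2Q/C_0)\max\{1,T/K\}$, while $H\ge Q/1000$. If $K\ge T$, then $n\le H$ and the coordinator never waits. Otherwise, it waits for at most $Kn/H\le T/2$ rounds in total.

**Message sizes.** A ball of radius $r\lambda$ contains at most $(5(r+\frac12))^d$ points of $\lambda d^{-1/2}\mathbb Z^d$. Indeed, their disjoint grid cubes lie in the ball of radius $(r+\frac12)\lambda$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$.

The point $p_l$ is within $(H+1)2^l\delta$ of the anchor, so it has at most $(5(H+\frac32))^d$ possible values. The same count applies to the next anchor. Given $p_l$, (6) leaves at most $9^d$ values for $p_{l+1}$.

With the cap in force, $\nu_i\le2^{3d}$. So $\nu_i$ has $O(d)$ digits, and $\kappa$ has at most $2d+2\le4^d$ values. The product of the three counts is at most $(450H)^d\le Q^d$. An upload consists of $O(d)$ integers whose sums are $O(M\Phi)$.

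Finally, in the uncapped run, $\mathbb E\nu_i\lesssim n+h^2+s\lesssim MT$. By Markov's inequality and a union bound over $MT$ uploads, the cap is exceeded with probability $O(1/T)$. Outputting $w_0$ on this event adds $O(L\Delta/T)$ to the error. ∎

## B Lower Bound Proof

**Notations.** The notation here is independent of Appendix A. A client can answer all possible follow-ups at once. We therefore remove follow-ups and rename $U^2$ as $U$.

The precise rounds cut the run into at most $k=\lfloor T/K\rfloor+1$ *periods*. Each period after the first starts with a broadcast. Put

$$n=(100kMT)^2U,\qquad q=\lceil20\ln n\rceil,\qquad m=d-kq.$$

The hypothesis on $d$ gives $m\ge kq\log_2Q\ge100$.

Fix unit vectors $e_1,\dots,e_n\in\mathbb R^q$ at pairwise distance at least one. Normalized random sign vectors have this property with positive probability, since each pair fails with probability at most $e^{-q/8}$.

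Take $\Lambda=CQ\log_2^9Q$, with $C$ so large that $\Lambda\ge80Q\log_2^9\Lambda$. Choose $\ell$ with $2\le\Lambda^{2^{-\ell}}<4$. Set $r_l=\Lambda^{1-2^{-l}}$ and $R^2=\ell\Lambda$. For $1\le l\le\ell$,

$$r_0=1,\quad r_l\ge2r_{l-1},\quad r_l^2=\Lambda r_{l-1},\quad r_\ell\ge\Lambda/4,\quad2^\ell\le\log_2\Lambda,\quad R^2\lesssim Q\log_2^{10}Q.\tag{7}$$

### B.1 The instance

**A tree of targets.** The root, at level $\ell$, is $0\in\mathbb R^m$. The children of a level-$l$ node $c$ form a maximal $24r_{l-1}$-separated subset of the ball of radius $r_l/2$ about $c$.

Descendants of a level-$l$ node lie within $r_l$ of it. Hence distinct level-$l$ nodes are at least $22r_l$ apart. By comparing volumes, each level-$l$ node has at least $(r_l/(48r_{l-1}))^m$ children. The set $\mathcal P$ of leaves thus satisfies

$$|\mathcal P|\ge\Big(\frac{\Lambda}{4\cdot48^\ell}\Big)^m\ge(20Q\cdot10^\ell)^m\ge Q^d\,9^{(m+1)\ell+q}\,n.\tag{8}$$

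The last step uses $Q^d\le(2Q)^m$, $9^{m+1}\le10^m$ and $9^qn\le10^m$.

**Client data.** The secrets are independent uniform *targets* $p_1,\dots,p_k\in\mathcal P$ and *pointers* $s_1,\dots,s_k\in[n]$. Put $s_0=1$.

An entry in a Euclidean space is *null* if it is uniform on the centered ball of radius 3. It is *planted at* $v$, where $\|v\|\le2$, if it is uniform on the unit ball about $v$. In dimension $a$, a planted entry has density at most $3^a$ with respect to a null entry.

A *hint block* has an independent entry $(\alpha_{l,c},\theta_{l,c})\in\mathbb R^{1+m}$ for each node $c$ of each level $l\ge1$. Under the law $\mu_p$, the entry at each ancestor $c$ of $p$ is planted at $(1,(p-c)/r_l)$, and the others are null. Let $\bar\mu$ be the average of $\mu_p$ over $p\in\mathcal P$.

Given the secrets, each client independently draws data $X$ with the following independent parts for every stage $j\le k$:

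- Hint blocks $B_{j,t}$ for $t\in[n]$. The block with $t=s_{j-1}$ has law $\mu_{p_j}$. The others have law $\bar\mu$.
- Leaf entries $v_{j,c}\in\mathbb R^q$ for $c\in\mathcal P$. The entry with $c=p_j$ is planted at $e_{s_j}$. The others are null.
- Markers $\gamma_{j,t}\in\mathbb R$ for $t\in[n]$. The marker with $t=s_j$ is planted at $1$. The others are null.

**The function.** Let $\psi$ be a smooth radial bump with the same profile in every dimension. It equals 1 up to radius $1/4$, has negative radial derivative between radii $1/4$ and $1/2$, and vanishes beyond. Put $\zeta(x)=\psi(x/12)$.

Let $\mathcal H$ be the Huber function, with $\mathcal H(0)=0$ and $\nabla\mathcal H(x)=x/\max\{1,\|x\|\}$. Put $P(y)=\mathcal H((\|y\|-r_\ell)_+)$. Both are convex with 1-Lipschitz gradient.

The variables are $y\in\mathbb R^m$ and $z_1,\dots,z_k\in\mathbb R^q$. Writing $\hat z=z/\|z\|$, define

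$$\mathrm{cone}_t(z)=\zeta(z/R)\|z\|^2\psi(2(\hat z-e_t)),\qquad\mathrm{gate}_t(z)=(1-\psi(z/R))\,\psi(\hat z-e_t).$$

Both are zero at $z=0$. We read $\mathrm{gate}_t(z_0)$ as $\mathbf 1_{t=1}$. For a hint block $B$, with $\xi_{l,c}=(y-c)/r_l$, put

$$W_B(y)=\Lambda\sum_{l,c}\zeta(\xi_{l,c})\Big(\alpha_{l,c}\big(\tfrac12\|\xi_{l,c}\|^2-24\big)-\langle\theta_{l,c},\xi_{l,c}\rangle\Big).$$

The weights

$$a_j=\psi(S_{j-1})-\psi(S_j),\qquad S_j=\sum_{i\le j}\psi(z_i/R)^2,$$

select the first stage whose block $z_j$ is small. With absolute constants $C_1,C_2$ chosen in Lemma 2, set

$$g_j=C_1\sum_t\mathrm{gate}_t(z_{j-1})W_{B_{j,t}}(y)-\zeta(z_j)\sum_{c\in\mathcal P}\psi(y-c)\langle v_{j,c},z_j\rangle,$$

$$F_X=C_1P(y)+\sum_ja_jg_j+C_2\sum_j\Big(R^2\mathcal H(z_j/R)-\sum_t\gamma_{j,t}\,\mathrm{cone}_t(z_j)\Big).$$

Let $F$ be the mean of $F_X$ given the secrets. Since $F_X$ is affine in $X$, we obtain $F$ by replacing each entry by its mean.

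### B.2 Stationary points reveal the pointers

**Lemma 1.** For every $X$, the function $F_X$ has $O(1)$-Lipschitz gradient, $\|\nabla F_X\|\lesssim R\sqrt k$, and $F_X(0)-\inf F_X\lesssim kR^2$. The gradient of $\sum_ja_jg_j$ is $O(R)$, with a constant independent of $C_2$.

*Proof.* The bumps at one level of the tree have disjoint supports. By (7), the value, gradient and Hessian of $W_B$ are bounded by constant multiples of

$$\ell\Lambda=R^2,\qquad\sum_{l\ge1}\Lambda/r_l\le2R,\qquad\sum_{l\ge1}1/r_{l-1}\le2.$$

The gates have supports with disjoint interiors, and their first two derivatives are $O(1/R)$ and $O(1/R^2)$. Thus $g_j$ has value $O(R^2)$, gradient $O(R)$ and Hessian $O(1)$.

Clearly $a_j\ge0$ and $\sum_ja_j\le1$. Differentiate along a line of unit speed in the variables $x_i=z_i/R$. The first derivative of $\psi(x_i)^2$ is $O(\psi(x_i)\|\dot x_i\|)$, and the second is $O(\|\dot x_i\|^2)$. On the initial range of indices where $S_j<1/2$, Cauchy–Schwarz shows that $S_j$, $\dot S_j$ and $\ddot S_j$ have total variation $O(1)$ in $j$. All three start at zero.

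The sequences $\psi'(S_j)\dot S_j$ and $\psi''(S_j)\dot S_j^2+\psi'(S_j)\ddot S_j$ vanish after this range, so they too have total variation $O(1)$. These variations equal $\sum_j|\dot a_j|$ and $\sum_j|\ddot a_j|$. In the original variables, the two sums are $O(1/R)$ and $O(1/R^2)$. By the product rule, $\sum_ja_jg_j$ satisfies the same bounds as $g_j$.

The last sum in $F_X$ is separable over $j$. The cones have disjoint supports away from the origin, values $O(R^2)$, gradients $O(\min\{\|z\|,R\})$, and bounded Hessians off the origin. Together with the bounds on the nonnegative functions $P$ and $\mathcal H$, this proves the lemma. ∎

Call stage $j$ *solved* if $\|z_j\|\ge R/2$ and $\|\hat z_j-e_{s_j}\|<1/4$. A solved block determines $s_j$.

**Lemma 2.** For suitable $C_1$ and $C_2$, every point with $\|\nabla F\|\le1/10$ solves all stages.

*Proof.* We first study the two kinds of wells.

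*The wells in $y$.* Let $W$ be the mean of $W_B$ under $\mu_p$. Its level-$l$ term is

$$\Lambda\zeta(\xi)\big(\tfrac12\|\xi\|^2-\langle\theta,\xi\rangle-24\big),\qquad\text{where }\|\theta\|\le1\text{ and }\xi-\theta=(y-p)/r_l.$$

The bracket is nonpositive on the support $\|\xi\|\le6$. The gradient of $\zeta$ is a nonpositive multiple of $\xi$ and vanishes for $\|\xi\|\le3$. Hence this term has nonnegative derivative in the unit direction from $p$ to $y$. For $\|\xi\|\le3$, that derivative equals $\|y-p\|/r_{l-1}$.

The derivative of $P$ in the same direction is nonnegative, and is at least $1/3$ when $\|y\|\ge2r_\ell$. When $\|y\|<2r_\ell$, use the least $l\ge1$ with $\|y-p\|\le2r_l$, or $l=\ell$ if there is none. In both cases $\|\xi\|\le3$. We conclude that

$$\|y-p\|\ge1/4\quad\Longrightarrow\quad\|\nabla(P+W)(y)\|\ge1/4.\tag{9}$$

*The wells in $z_j$.* Let $h_j(z)=R^2\mathcal H(z/R)-\mathrm{cone}_{s_j}(z)$. Let $\omega$ be the angle between $z$ and $e_{s_j}$, and let $\hat n$ be the unit tangent along which $\omega$ increases. Write $\varphi(\omega)=\psi(2(\hat z-e_{s_j}))$. For $0<\|z\|\le R$,

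$$\nabla h_j(z)=\|z\|\big((1-2\varphi)\hat z+|\varphi'|\,\hat n\big).\tag{10}$$

The functions $1-2\varphi$ and $\varphi'$ have no common zero, so $\|\nabla h_j(z)\|\ge c\|z\|$ in this range. If $\|\hat z-e_{s_j}\|\ge1/4$, then $\|\nabla h_j(z)\|=\min\{\|z\|,R\}$ at every radius.

An unsolved block with $\|z_j\|\ge R/4$ therefore has $\|\nabla h_j\|\ge cR$. By Lemma 1, this contradicts $\|\nabla F\|\le1/10$ when $C_2$ is large in terms of $C_1$. So every unsolved block has $\|z_j\|<R/4$.

*The first unsolved stage.* Suppose that $j$ is the first unsolved stage. Then $S_{j-1}=0$ and $S_j\ge1$. Hence $a_j=1$, all other weights vanish, and all weights have zero gradient. Only the gate with $t=s_{j-1}$ is nonzero in $g_j$, and it equals 1.

It follows that $\nabla_yF=C_1\nabla(P+W)+O(1)$, with $p=p_j$ and an absolute implied constant. For large $C_1$, (9) forces $\|y-p_j\|<1/4$. Consequently,

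$$\nabla_{z_j}F=C_2\nabla h_j(z_j)-\nabla\big(\zeta(z_j)\langle e_{s_j},z_j\rangle\big).$$

The second term is $O(1)$. For large $C_2$, (10) forces $\|z_j\|<3$, and that term then equals $e_{s_j}$. If $z_j=0$, the gradient has norm one. Otherwise, its components along $\hat z_j$ and $\hat n$ are

$$C_2\|z_j\|(1-2\varphi)-\cos\omega\qquad\text{and}\qquad C_2\|z_j\||\varphi'|+\sin\omega.$$

If $\sin\omega>1/10$, the second exceeds $1/10$. If not, then either $\varphi=1$ and $\cos\omega>0.99$, or $\varphi=0$ and $\cos\omega<-0.99$. In both cases the first has magnitude above $0.99$. This is a contradiction. ∎

### B.3 Each pointer needs a broadcast

Write $\mathrm{TV}$ for total variation distance.

**Lemma 3.** Let the finitely many variables $(V_c)_c$ and $Z$ be independent, and let $Y$ be a $U$-bit function of them. There are numbers $D_c$ with $\sum_cD_c^2\le U$ and the following property.

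Replace the law of $Z$ by one of relative density at most $\lambda'$. Further replacing the law of one $V_c$ by one of relative density at most $\lambda$ changes the law of $Y$ by at most $\lambda\lambda'D_c$ in TV. If the second replacement is random and only its mean density is at most $\lambda$, the bound holds on average.

*Proof.* Let $d_c(v,z)$ be the TV distance between the laws of $Y$ given $(V_c,Z)=(v,z)$ and given $Z=z$. Put $D_c=\mathbb E\,d_c(V_c,Z)$. Pinsker's inequality and independence give

$$\sum_cD_c^2\le\tfrac12\sum_cI(V_c;Y\mid Z)\le\tfrac12I((V_c)_c;Y\mid Z)\le U.$$

By convexity, the change in the law of $Y$ is at most the integral of $d_c$ against the two new laws. This integral is linear in the new law of $V_c$, which gives both claims. ∎

**Lemma 4.** Fix the protocol's coins and cohorts, with no client selected twice. The output solves stage $k$ with probability at most $0.05$.

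*Proof.* We compare the real run with a reference run. In period $j$ of the reference run, clients draw modified data. All leaf entries and markers of stages $j,\dots,k$ are null, and all hint blocks of stages $j+1,\dots,k$ have law $\bar\mu$.

The law of the reference history through period $j$ depends only on $p_1,\dots,p_j$ and $s_1,\dots,s_{j-1}$. Its output is thus independent of $s_k$, and solves stage $k$ with probability at most $1/n$.

Couple the two runs one upload at a time, using the same secrets. The probability that they separate is at most the sum, over uploads, of the expected TV distance between the real and modified upload laws. The expectation is over the secrets and the reference history.

Fix an upload in period $j$. Let $b$ denote the broadcasts so far, and let $x$ be this client's download. We pass from real to modified data in two kinds of steps.

*Step 1: for each $i\ge j$, make the planted leaf entry of stage $i$ null.* Condition on $b$ and all secrets except $p_i$. The broadcasts were computed before period $j$, so $p_i$ is still uniform. The download may depend on $p_i$, and we therefore maximize over it.

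For each fixed $x$, apply Lemma 3 with the null leaf entries of stage $i$ as the variables $V_c$, and the remaining data as $Z$. For the base law of $Z$, make every entry of $B_{i,s_{i-1}}$ null. This base law does not depend on $p_i$. The actual law of $Z$ has relative density at most $3^{(m+1)\ell}$, and the planted leaf entry has relative density at most $3^q$. By (8), the expected change is at most

$$3^{(m+1)\ell+q}\,\mathbb E_{p_i}\max_xD_{p_i}(x)\le3^{(m+1)\ell+q}\sqrt{\frac{Q^dU}{|\mathcal P|}}\le\sqrt{\frac Un}.$$

*Step 2: for each $i\ge j$, make $\gamma_{i,s_i}$ null and give $B_{i+1,s_i}$ the law $\bar\mu$.* For $i=k$, there is only the marker. After Step 1, the secrets $s_i$ and $p_{i+1}$ affect no other part of the data. Condition on $b$, $x$ and all other secrets. These two secrets remain independent and uniform.

Apply Lemma 3 to the pairs $V_t=(\gamma_{i,t},B_{i+1,t})$, whose base law is a null marker together with $\bar\mu$. Averaged over $p_{i+1}$, the planted pair has relative density at most 3. The expected change is therefore at most $3\,\mathbb ED_{s_i}\le3\sqrt{U/n}$.

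Summing over all steps and uploads, the runs separate with probability at most $4kMT\sqrt{U/n}=0.04$. Adding $1/n$ proves the lemma. ∎

### B.4 Proof of Theorem 2

Draw the secrets and the data $X_1,\dots,X_N$, and let $\bar F=\frac1N\sum_iF_{X_i}$. For $N\ge100(MT)^2$, some client is selected twice with probability at most $0.01$.

At any point, only $O(k\ell)$ entries affect $\nabla F_X$, each linearly with coefficient $O(R)$. There are $\exp(O(d\log\Lambda))$ entries in all, each of norm at most 3. Apply Hoeffding's inequality to their coordinates and take a union bound. For $N\ge N_0=\mathrm{poly}(d,Q,M,T)$, this gives $\sup\|\nabla\bar F-\nabla F\|\le1/20$ with probability at least $0.99$.

Let $C_3$ be the smoothness constant in Lemma 1. Give client $i$ the loss

$$f_i(w)=\frac{C_3\tau^2}{L}\,F_{X_i}\Big(\frac{Lw}{C_3\tau}\Big),\qquad\tau^2=\frac{c\min\{L\Delta,\sigma_g^2\}}{kR^2}.$$

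For small $c$, Lemma 1 shows that every realization has $L$-smooth losses, $\|\nabla f_i\|\le\sigma_g/2$, and initial gap at most $\Delta$.

By Lemmas 2 and 4 and the two estimates above, the output satisfies $\|\nabla f(\hat w)\|>\tau/20$ with probability at least $0.93$. Some fixed realization therefore has $\mathbb E\|\nabla f(\hat w)\|^2\ge\tau^2/500$. Finally, $R^2\lesssim Q\log_2^{10}Q$ and $1/k\ge\frac12\min\{1,K/T\}$ give (3). ∎
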